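\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Reduce-on-plateau with the running loss: convergence, exact rates, and the role of the data order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reduce-on-plateau lowers the learning rate whenever a monitored loss has not improved for a fixed number of epochs. The cheapest loss to monitor is the sum of the batch losses seen during an epoch, but near a solution its error exceeds the progress that it should detect. We determine when this rule converges on smooth non-convex finite sums, and how fast, using an improvement threshold cubic in the learning rate. If each epoch visits the same batches once, in any order, the gradient tends to zero for every initial learning rate, decrease factor and patience. If batches are drawn with replacement, or formed anew at each epoch, a generic minimizer is almost surely not even a limit point. Under random reshuffling we find the exact asymptotic law at a generic minimizer. The rule generates a staircase version of the schedule $1/(2\mu k)$, where $\mu$ is the smallest Hessian eigenvalue, and the error after $k$ epochs is $\Theta(1/k)$. A fixed order gives $O(1/k^2)$, so reshuffling is provably slower. Replaying one data order before each cut restores the faster rate at no cost.
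\end{abstract}

\begin{keyword}
learning rate scheduling \sep random reshuffling \sep non-convex optimization
\end{keyword}
\end{frontmatter}

\section{Introduction}

Lowering the learning rate when progress stalls is a standard practice in deep learning \cite{alexnet,resnet}. Libraries automate it as \emph{reduce-on-plateau} \cite{pytorch}: after $p$ epochs without a new best value of a monitored loss, the learning rate $\zeta$ is multiplied by $\theta<1$. We study this rule for the problem
\begin{equation}\label{eq:f}
\min_{w\in\R^n} f(w)=\sum_{i=1}^P f_i(w),
\end{equation}
where the batch losses $f_i$ are smooth and possibly non-convex.

Monitoring $f$ costs an extra pass over the data. The F-CMA method of Coppola, Papa, Amerini and Palagi \cite{fcma} therefore monitors the \emph{running loss} $\tilde f$, the sum of the batch losses computed during the epoch, and evaluates $f$ only in a safeguarding line-search. This raises the question of whether the running loss alone can control the learning rate.

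A first estimate suggests that it cannot. The running loss differs from $f$ by a term of order $\zeta$, while one epoch decreases $f$ by about $\zeta\|\nabla f\|^2$. Near a solution the error dominates. The rule should then cut again and again, and the weights should freeze.

What saves the rule is that the error of order $\zeta$ does not depend on the order of the batches. For example, let $f_1(w)=\frac12(w-2)^2$ and $f_2(w)=(w+1)^2$. Starting from the minimizer $w=0$, the two orders give
\[
\tilde f=3+4\zeta+4\zeta^2\qquad\text{and}\qquad \tilde f=3+4\zeta+2\zeta^2 .
\]
The terms of order $\zeta$ cancel when two epochs are compared, which yields convergence. The terms of order $\zeta^2$ do not cancel, and they determine the rate.

Our results are the following (see also Table~\ref{tab}).
\begin{itemize}
\item For every sequence of orders and all hyper-parameter values, $\nabla f(w_k)\to0$. The proof is deterministic, and the algorithm never evaluates $f$ (Theorem~\ref{thm:conv}).
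\item With replacement, or with batches formed anew at each epoch, the same algorithm almost surely misses a generic minimizer (Theorem~\ref{thm:fail}).
\item Under random reshuffling (RR), we compute the asymptotic cut times and error exactly (Theorem~\ref{thm:law}). The true loss eventually decreases at every epoch, so every late cut is a false alarm. The worst-case complexity is $\Theta(\varepsilon^{-4})$ (Theorem~\ref{thm:conv} and Proposition~\ref{prop:lower}).
\item With a fixed order, or with one order replayed before each cut, the rule attains the exponents known for tuned step sizes, without knowing any problem constant (Theorem~\ref{thm:paired}).
\item A scalar correction of the running loss extends convergence to momentum and to changing batches (Proposition~\ref{prop:mom}). We also give a counterexample to the convergence claim for F-CMA, whose threshold is linear in $\zeta$ (Proposition~\ref{prop:fcma}).
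\end{itemize}

\begin{table}[h]
\centering\footnotesize
\caption{Reduce-on-plateau driven by the running loss.}\label{tab}
\begin{tabular}{lll}
\toprule
Sampling & Epochs to $\|\nabla f\|\le\varepsilon$ & At a generic minimizer\\
\midrule
Fixed order, or replay & $O(\varepsilon^{-3})$ & error $O(k^{-2})$\\
Random reshuffling & $\Theta(\varepsilon^{-4})$ & error $\Theta(k^{-1})$ a.s.\\
Random re-batching & -- & a.s.\ not a limit point\\
With replacement & -- & a.s.\ not a limit point\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:rel} discusses earlier work. Section~\ref{sec:rop} defines the algorithm and proves the deterministic results. Section~\ref{sec:random} treats random sampling, and Section~\ref{sec:impl} turns to implementation.

\section{Related Work}\label{sec:rel}

\textbf{Prescribed step sizes.} With a step size chosen from the problem constants or the horizon, shuffling methods need $O(\varepsilon^{-3})$ epochs on smooth non-convex problems. On strongly convex problems their error is of order $k^{-2}$, up to logarithms \cite{gop,mkr,nguyen}, and this exponent is optimal for constant steps \cite{ss}. Tuned RR also dominates SGD on smooth convex problems \cite{liu}. See \cite{survey} for a recent survey. Expanding the end point of an epoch in powers of $\zeta$ is a known technique \cite{gop,smith}. Smith et al.\ \cite{smith} use it to show that the mean iterate follows a loss penalized by $\sum_i\|\nabla f_i\|^2$. The same sum appears below as the bias of the running loss, for each individual order.

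\textbf{Loss-controlled methods.} Tseng \cite{tseng} and Seccia et al.\ \cite{cma} control incremental methods through evaluations of the true objective. The running loss enters this framework in \cite{cmal,fcma}, where it is combined with a line-search and occasional full evaluations. We take from these two papers the idea of testing the running loss against a threshold that depends on $\zeta$.

\textbf{Convergence diagnostics.} Pflug's test and its successors \cite{pflug,chee,lang} cut the step when a statistic of the gradients suggests stationarity. Pesme et al.\ \cite{pesme} prove optimal rates for an oracle diagnostic that knows the problem constants. They also show that Pflug's test fires too early on quadratics, because its noise exceeds its signal. The failures in Theorem~\ref{thm:fail} have a similar cause.

To our knowledge, no earlier work proves convergence for a fixed-patience rule that sees only the running loss, or identifies the schedule that such a rule generates.

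\section{Reduce-on-Plateau Algorithm}\label{sec:rop}

\subsection{Initial assumptions}

An epoch processes an ordered \emph{list} $\sigma=(f^\sigma_1,\dots,f^\sigma_P)$ of batch losses, taken from a finite set $\Sigma$. A list is \emph{complete} if its entries sum to $f$. We consider three schemes.
\begin{itemize}
\item \emph{Fixed batches:} the lists are the permutations of $(f_1,\dots,f_P)$.
\item \emph{Re-batching:} the lists are complete, but may group the samples in different ways.
\item \emph{With replacement:} the lists are all the tuples $(f_{i_1},\dots,f_{i_P})$.
\end{itemize}

\begin{assumption}[Boundedness]\label{ass:G}
Each $f^\sigma_i$ is differentiable and bounded below, and $\|\nabla f_i^\sigma\|\le G/P$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:L}
Each $\nabla f^\sigma_i$ is $(L/P)$-Lipschitz.
\end{assumption}

Both assumptions are in force throughout, and both follow from those of \cite{fcma}. They also cover any bounded run on $C^2$ losses, since one can multiply the losses by a cutoff equal to $1$ on a large ball. We write $\Delta=f(w_0)-\inf f$ and
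\[
K_\varepsilon=\min\{k:\|\nabla f(w_k)\|\le\varepsilon\}.
\]

\begin{algorithm}[h]
\footnotesize
\caption{\texttt{Reduce-on-Plateau (ROP)}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w_0\in\R^n$, $\zeta_0>0$, $\theta\in(0,1)$, $\gamma>0$, integer $p\ge1$
\STATE Set $\phi=+\infty$ and $\mathit{bad}=0$
\FOR{$k=0,1,\dots$}
\STATE Choose $\sigma_k\in\Sigma$ and set $w_{k,0}=w_k$
\STATE For $i=1,\dots,P$, set $w_{k,i}=w_{k,i-1}-\zeta_k\nabla f^{\sigma_k}_i(w_{k,i-1})$
\STATE Set $w_{k+1}=w_{k,P}$, $\ \tilde f_k=\sum_{i=1}^P f^{\sigma_k}_i(w_{k,i-1})$, $\ \zeta_{k+1}=\zeta_k$
\IF{$\tilde f_k<\phi-\gamma\zeta_k^3$}
\STATE Set $\phi=\tilde f_k$ and $\mathit{bad}=0$ \quad(\emph{record})
\ELSE
\STATE Set $\mathit{bad}=\mathit{bad}+1$
\ENDIF
\IF{$\mathit{bad}=p$}
\STATE Set $\zeta_{k+1}=\theta\zeta_k$, $\phi=+\infty$ and $\mathit{bad}=0$ \quad(\emph{cut})
\ENDIF
\ENDFOR
\end{algorithmic}
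\end{algorithm}

Algorithm~\ref{alg} differs from the library rule in two ways: its threshold scales with $\zeta_k$, and it forgets the best value at a cut. Proposition~\ref{prop:lib} gives conditions under which both changes can be dropped.

\emph{Stage} $j$ consists of the epochs with learning rate $\eta_j=\theta^j\zeta_0$. Its first epoch $k_j$ is always a record. If the stage is finite, we denote its last record by $r_j$. Then $k_{j+1}=r_j+p+1$ and
\begin{equation}\label{eq:cut}
\tilde f_{r_j+m}-\tilde f_{r_j}\ge-\gamma\eta_j^3\qquad(1\le m\le p).
\end{equation}
In fact every stage is finite, under all three schemes. Within a stage, records are at most $p$ epochs apart, each lowers $\phi$ by more than $\gamma\eta_j^3$, and the running loss is bounded below. Hence $\zeta_k\to0$.

\subsection{The running loss}

For a complete list, define
\[
\Psi_\sigma=-\sum_{l<i}\ip{\nabla f^\sigma_l}{\nabla f^\sigma_i}
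=\frac12\sum_i\|\nabla f_i^\sigma\|^2-\frac12\|\nabla f\|^2 .
\]
This function is $LG$-Lipschitz. With fixed batches it does not depend on $\sigma$, and we call it $\Psi$.

\begin{lemma}[One epoch]\label{lem:epoch}
Let $\sigma_k$ be complete and write $\zeta=\zeta_k$. Then:
\begin{itemize}
\item[(a)] $\|w_{k,i}-w_k\|\le G\zeta$, $\ |\tilde f_k-f(w_k)|\le G^2\zeta$, and $|f(w_{k+1})-f(w_k)|\le G^2\zeta$;
\item[(b)] $\|w_{k+1}-w_k+\zeta\nabla f(w_k)\|\le LG\zeta^2$;
\item[(c)] $|\tilde f_k-f(w_k)-\zeta\Psi_{\sigma_k}(w_k)|\le 2LG^2\zeta^2$;
\item[(d)] with fixed batches, if $\zeta_{k+1}=\zeta$, then for any two orders $\sigma_k,\sigma_{k+1}$,
\[
\bigl|\tilde f_{k+1}-\tilde f_k+\zeta\|\nabla f(w_k)\|^2\bigr|\le7LG^2\zeta^2;
\]
\item[(e)] $f(w_{k+1})\le f(w_k)-\frac\zeta2\|\nabla f(w_k)\|^2+6L^2G^2\zeta^3$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from Assumption~\ref{ass:G}. Let $g_i=\nabla f_i^{\sigma_k}(w_k)$ and $s_i=g_1+\dots+g_i$, with $s_0=0$. By (a) and Assumption~\ref{ass:L},
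\[
\|w_{k,i}-w_k+\zeta s_i\|\le LG\zeta^2 .
\]
The case $i=P$ is (b). Taylor's formula then gives
\[
\bigl|f_i^{\sigma_k}(w_{k,i-1})-f_i^{\sigma_k}(w_k)+\zeta\ip{g_i}{s_{i-1}}\bigr|\le 2LG^2\zeta^2/P,
\]
and summing over $i$ proves (c). In the same way, (b) gives
\[
\bigl|f(w_{k+1})-f(w_k)+\zeta\|\nabla f(w_k)\|^2\bigr|\le2LG^2\zeta^2 .
\]
To obtain (d), combine this with (c) at $k$ and $k+1$ and with $\zeta|\Psi(w_{k+1})-\Psi(w_k)|\le LG^2\zeta^2$.

For (e), let $d_k=(w_k-w_{k+1})/\zeta$, so that $\|d_k-\nabla f(w_k)\|\le LG\zeta$. If $L\zeta\le\frac12$, smoothness and the identity $2\ip ab=\|a\|^2+\|b\|^2-\|a-b\|^2$ give
\begin{equation}\label{eq:descent}
f(w_{k+1})\le f(w_k)-\tfrac\zeta2\|\nabla f(w_k)\|^2-\tfrac\zeta4\|d_k\|^2+\tfrac12L^2G^2\zeta^3 .
\end{equation}
If $L\zeta>\frac12$, then (e) follows from (a), because $\frac32G^2\zeta\le6L^2G^2\zeta^3$.
\end{proof}

We also need a local estimate. Suppose that $f$ is $C^2$ near a stationary point $w^*$, and that $H=\nabla^2f(w^*)$ has smallest eigenvalue $\mu>0$. Write $x_k=w_k-w^*$. When $\|x_k\|+\zeta_k$ is small, $\nabla f(w_{k+1})=\nabla f(w_k)+\bar H(w_{k+1}-w_k)$ for a symmetric matrix $\bar H$ with spectrum in $[\mu/2,L]$. By (b),
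\begin{equation}\label{eq:contract}
\begin{aligned}
\|\nabla f(w_{k+1})\|&\le(1-\mu\zeta_k/2)\|\nabla f(w_k)\|+L^2G\zeta_k^2,\\
\|\nabla f(w_{k+1})\|&\ge(1-L\zeta_k)\|\nabla f(w_k)\|-L^2G\zeta_k^2 .
\end{aligned}
\end{equation}
Moreover, $\|\nabla f(w_k)\|^2\asymp\|x_k\|^2\asymp f(w_k)-f(w^*)$ near $w^*$.

\subsection{Convergence of ROP}

\begin{theorem}[Global convergence for every order]\label{thm:conv}
Run ROP with fixed batches and arbitrary orders. Then $\nabla f(w_k)\to0$, and every stage satisfies
\begin{equation}\label{eq:cert}
\|\nabla f(w_{r_j})\|^2\le7LG^2\eta_j+\gamma\eta_j^2 .
\end{equation}
Moreover, $K_\varepsilon=O(\varepsilon^{-4})$, with a constant that depends only on $L,G,\Delta$ and the hyper-parameters. If $f$ is coercive, the iterates are bounded.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:cert} follows from Lemma~\ref{lem:epoch}(d) and \eqref{eq:cut} with $m=1$.

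Let stage $j$ have $n_j$ records after its first. Its length is at most $pn_j+p+1$, and Lemma~\ref{lem:epoch}(a) gives
\[
\gamma\eta_j^3n_j\le\tilde f_{k_j}-\tilde f_{r_j}\le f(w_{k_j})-f(w_{k_{j+1}})+(p+3)G^2\eta_j .
\]
Summing over the stages,
\[
\sum_k\zeta_k^3\le S:=\frac p\gamma\Bigl(\Delta+\frac{(p+3)G^2\zeta_0}{1-\theta}\Bigr)+\frac{(p+1)\zeta_0^3}{1-\theta}.
\]
Lemma~\ref{lem:epoch}(e) now gives $f(w_k)\le f(w_0)+6L^2G^2S$, which proves the last claim. It also gives
\begin{equation}\label{eq:B}
\sum_k\zeta_k\|\nabla f(w_k)\|^2\le B:=2\Delta+12L^2G^2S .
\end{equation}

By \eqref{eq:cert}, $\liminf_k\|\nabla f(w_k)\|=0$. The gradient norm changes by at most $LG\zeta_k\to0$ in epoch $k$. Suppose that it exceeds $3\varepsilon>0$ infinitely often. Then there are infinitely many disjoint intervals of epochs on which it stays above $\varepsilon$ and climbs from below $2\varepsilon$ to above $3\varepsilon$. Each adds at least $\varepsilon^3/(LG)$ to the sum in \eqref{eq:B}, which is impossible. Hence $\nabla f(w_k)\to0$.

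Finally, let $\eta(\varepsilon)\asymp\varepsilon^2$ be the value of $\eta_j$ at which the right side of \eqref{eq:cert} equals $\varepsilon^2$. If an epoch $k<K_\varepsilon$ lies in stage $j+1$, then $r_j<K_\varepsilon$, so $\eta_j>\eta(\varepsilon)$. Thus \eqref{eq:B} yields
\[
K_\varepsilon\le\frac{B}{\varepsilon^2\min\{\zeta_0,\theta\eta(\varepsilon)\}}=O(\varepsilon^{-4}).\qedhere
\]
\end{proof}

In particular, $w_k\to w^*$ whenever $f$ is coercive and $w^*$ is its only stationary point. Inequality \eqref{eq:cert} also justifies, for ROP, the early stopping proposed in \cite{fcma}: a cut at a small learning rate certifies a small gradient.

The certificate improves when the two compared epochs use the same list. Call a run \emph{paired} if $\sigma_{r_j+p}=\sigma_{r_j}$ for every $j$. A run with a fixed order is paired. Any run can be made paired by \emph{replay}: when the last record of the current stage is $p$ epochs old, reuse its list. This is the classical device of common random numbers, and it only requires storing a seed.

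\begin{theorem}[Paired runs]\label{thm:paired}
Consider a paired run with complete lists, where re-batching is allowed. Then
\begin{equation}\label{eq:cert2}
\min_{r_j\le k<r_j+p}\|\nabla f(w_k)\|^2\le(19L^2G^2+2\gamma)\,\eta_j^2 ,
\end{equation}
$\nabla f(w_k)\to0$, and $K_\varepsilon=O(\varepsilon^{-3})$. If $w_k\to w^*$, where $f$ is $C^2$ near $w^*$ and $\nabla^2f(w^*)\succ0$, then $f(w_k)-f(w^*)=O(k^{-2})$.
\end{theorem}

\begin{proof}
Write $\eta=\eta_j$, $r=r_j$ and $\sigma=\sigma_r$. If $L\eta>\frac12$, then \eqref{eq:cert2} follows from $\|\nabla f\|\le G$. Otherwise, let $T_i(w)$ be the $i$-th inner iterate of an epoch started at $w$ with list $\sigma$ and step $\eta$. Each $T_i$ has Lipschitz constant at most $e^{L\eta}\le2$, so $T_i-\mathrm{id}$ is $2L\eta$-Lipschitz. The error of the running loss is
\[
D(w)=\sum_i\bigl[f_i^\sigma(T_{i-1}(w))-f_i^\sigma(w)\bigr].
\]
This is a Lipschitz function, and almost everywhere its gradient is
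\[
\sum_i\Bigl[(T_{i-1}'(w)-I)^\top\nabla f_i^\sigma(T_{i-1}(w))+\nabla f_i^\sigma(T_{i-1}(w))-\nabla f_i^\sigma(w)\Bigr].
\]
Hence $D$ is $3LG\eta$-Lipschitz. Epochs $r$ and $r+p$ share this function $D$. By \eqref{eq:cut} and \eqref{eq:descent},
\begin{align*}
-\gamma\eta^3&\le\sum_{k=r}^{r+p-1}\Bigl[-\tfrac\eta2\|\nabla f(w_k)\|^2-\tfrac\eta4\|d_k\|^2+3LG\eta^2\|d_k\|+\tfrac12L^2G^2\eta^3\Bigr]\\
&\le\sum_{k=r}^{r+p-1}\Bigl[-\tfrac\eta2\|\nabla f(w_k)\|^2+\tfrac{19}2L^2G^2\eta^3\Bigr].
\end{align*}
This proves \eqref{eq:cert2}. The derivation of \eqref{eq:B} used only completeness. The rest of the proof of Theorem~\ref{thm:conv} therefore applies, now with $\eta(\varepsilon)\asymp\varepsilon$.

For the last claim, \eqref{eq:cert2} and Lemma~\ref{lem:epoch}(a) show that each stage $j\ge1$ starts with $\|\nabla f\|=O(\eta_j)$. By \eqref{eq:contract}, for large $j$ this bound persists through the stage, so $\|x_k\|=O(\zeta_k)$. By Lemma~\ref{lem:epoch}(c), each running loss in stage $j$ is then within $O(\eta_j^2)$ of one of the finitely many numbers $f(w^*)+\eta_j\Psi_\sigma(w^*)$. Record values differ by more than $\gamma\eta_j^3$, so the stage has $O(1/\eta_j)$ epochs. Summing over stages gives $k=O(1/\zeta_k)$, and $f(w_k)-f(w^*)=O(\zeta_k^2)=O(k^{-2})$.
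\end{proof}

\section{Random Sampling}\label{sec:random}

In this section the lists $\sigma_k$ are independent and uniform on $\Sigma$. With fixed batches, this is RR. Let $\F_k$ be generated by $\sigma_0,\dots,\sigma_{k-1}$; it determines $w_k$ and $\zeta_k$. We use L\'evy's zero--one law \cite{durrett}: for any event $E$ determined by the run, $\Prob(E\mid\F_k)\to\mathbf 1_E$ almost surely. All constants $C$ and all $O(\cdot)$ bounds are deterministic.

\subsection{False alarms}

Call epoch $k$ \emph{exposed} if some choice of $\sigma_k,\dots,\sigma_{k+p}$ produces a cut at one of the epochs $k,\dots,k+p$. Its indicator $\chi_k$ is $\F_k$-measurable.

Epoch $k$ is exposed whenever some choice of lists, run with the learning rate held at $\zeta_k$, gives
\begin{equation}\label{eq:expose}
\tilde f_{k+m}\ge\tilde f_k\qquad(1\le m\le p).
\end{equation}
Indeed, after the test of epoch $k$ we have $\tilde f_k\ge\phi-\gamma\zeta_k^3$, whether or not $k$ is a record. Unless a cut comes first, none of the next $p$ epochs is a record, which forces a cut.

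\begin{lemma}[Exposed epochs are few]\label{lem:few}
Let $A=(p+1)|\Sigma|^{p+1}/(1-\theta)$. The expected number of exposed epochs in each stage is at most $A$. Almost surely, for all large $j$, stage $j$ has at most $\eta_j^{-1/2}$ of them. For $r\ge1$,
\[
\E\Bigl[\sum_{l\ge k}\chi_l\zeta_l^r\Bigm|\F_k\Bigr]\le A\zeta_k^r .
\]
\end{lemma}

\begin{proof}
Given $\F_l$, an exposed epoch $l$ is one of the last $p+1$ epochs of its stage with probability at least $|\Sigma|^{-(p+1)}$. Sum over $l\ge k$. Given $\F_k$, each stage contains in expectation at most $(p+1)|\Sigma|^{p+1}$ exposed epochs $l\ge k$. The second claim follows from Markov's inequality and the Borel--Cantelli lemma. The third follows by summing a geometric series.
\end{proof}

If all late epochs are exposed, the learning rates are thus summable. The next lemma shows that such a run cannot reach a prescribed point by luck. Call two vectors $\xi,\xi'$ \emph{non-aligned} if $\alpha\xi\ne\alpha'\xi'$ whenever $\alpha,\alpha'\ge0$ are not both zero.

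\begin{lemma}[No lucky landing]\label{lem:luck}
Let $r\in\{1,2\}$ and $x_k=w_k-w^*$. Suppose that, whenever $\|x_k\|+\zeta_k$ is small,
\[
x_{k+1}=x_k+\zeta_k^r\xi_{\sigma_k}+O(\zeta_k\|x_k\|+\zeta_k^{r+1}),
\]
where two of the vectors $\xi_\sigma$ are non-aligned. Then the event $E$ that $x_k\to0$ and all but finitely many epochs are exposed has probability zero.
\end{lemma}

\begin{proof}
Let $S_k=\sum_{l\ge k}\chi_l\zeta_l^r$. Almost surely on $E$ we have $\sum_l\zeta_l<\infty$, and $\|x_{l+1}-x_l\|\le C\zeta_l^r+C\zeta_l\|x_l\|$ for large $l$. Summing these increments to infinity gives, for large $k$,
\[
\sup_{l\ge k}\|x_l\|\le CS_k+\tfrac12\sup_{l\ge k}\|x_l\| .
\]
It therefore suffices to show that each event $E_K=\{\|x_k\|\le2CS_k\text{ for all }k\ge K\}$ is null.

Set $M=4CA$. If $k\ge K$ and $\|x_k\|>M\zeta_k^r$, then Lemma~\ref{lem:few} and Markov's inequality give $\Prob(E_K\mid\F_k)\le\frac12$. By L\'evy's law, $E_K$ is contained, up to a null set, in the union over $N$ of the events
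\[
D_N=\{\|x_k\|\le M\zeta_k^r\text{ for all }k\ge N\}.
\]

Let $\xi_\sigma,\xi_{\sigma'}$ be non-aligned. By compactness there is $c_0>0$ such that $\|\alpha\xi_\sigma-\alpha'\xi_{\sigma'}\|\ge2c_0(\alpha+\alpha')$ for all $\alpha,\alpha'\ge0$. Fix an integer $m>M/c_0$. Suppose that $\|x_k\|\le M\zeta_k^r$ and that $\zeta_k$ is small. Whatever cuts occur, repeating $\sigma$ for $m$ epochs gives
\[
x_{k+m}=x_k+\alpha\xi_\sigma+O(\zeta_k^{r+1}),\qquad
\alpha=\sum_{l=k}^{k+m-1}\zeta_l^r\ge\max\{\zeta_k^r,m\zeta_{k+m}^r\}.
\]
Repeating $\sigma'$ gives the same formula with primes. Subtracting the two,
\[
\|x_{k+m}\|+\|x'_{k+m}\|\ge c_0(\alpha+\alpha')>M\bigl(\zeta_{k+m}^r+(\zeta'_{k+m})^r\bigr).
\]
So one of the two continuations leaves $D_N$. Hence $\Prob(D_N\mid\F_k)\le1-|\Sigma|^{-m}$ for all large $k$, and L\'evy's law gives $\Prob(D_N)=0$.
\end{proof}

We next compute the terms of second order. Let $w^*$ be stationary, and let the batch losses be $C^3$ near $w^*$. For a complete list put $s_i^\sigma=\sum_{l\le i}\nabla f^\sigma_l(w^*)$, $H_i^\sigma=\nabla^2f_i^\sigma(w^*)$, and
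\begin{equation}\label{eq:Qxi}
\xi_\sigma=\sum_{i=1}^PH_i^\sigma s^\sigma_{i-1},\qquad
Q_\sigma=-\frac12\sum_{i=1}^P\ip{s_i^\sigma}{H_i^\sigma s_i^\sigma}.
\end{equation}

\begin{lemma}[Second-order expansion]\label{lem:second}
Let $\zeta=\zeta_k$ and $\rho_k=\|\nabla f(w_k)\|^2/\zeta_k$. For complete lists and small $\|x_k\|+\zeta$,
\begin{equation}\label{eq:map}
w_{k+1}=w_k-\zeta\nabla f(w_k)+\zeta^2\xi_{\sigma_k}+O(\zeta^2\|x_k\|+\zeta^3).
\end{equation}
With fixed batches, and with the learning rate held at $\zeta$, we have for $1\le m\le p$
\begin{equation}\label{eq:diff}
\tilde f_{k+m}-\tilde f_k=\zeta^2\bigl[Q_{\sigma_{k+m}}-Q_{\sigma_k}-m\rho_k+O(\|x_k\|+\zeta)\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Let $g_i,s_i,H_i$ be the gradients, partial sums and Hessians of the list $\sigma_k$ at $w_k$. Induction on $i$ gives
\[
w_{k,i}=w_k-\zeta s_i+\zeta^2\sum_{l\le i}H_ls_{l-1}+O(\zeta^3).
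\]
Therefore $\tilde f_k=f(w_k)+\zeta\Psi_{\sigma_k}(w_k)+\zeta^2V+O(\zeta^3)$, where
\[
V=\sum_{l<i}\ip{g_i}{H_ls_{l-1}}+\frac12\sum_l\ip{s_{l-1}}{H_ls_{l-1}}.
\]
Evaluating the coefficients of $\zeta^2$ at $w^*$ instead of $w_k$ changes them by $O(\|x_k\|)$. This proves \eqref{eq:map}. At $w^*$ we have $\sum_{i>l}g_i=-s_l$, so
\[
V=\sum_l\Bigl[-\ip{s_l}{H_ls_{l-1}}+\tfrac12\ip{s_{l-1}}{H_ls_{l-1}}\Bigr]=Q_{\sigma_k}+\frac12\sum_l\ip{g_l}{H_lg_l}.
\]
The last sum does not depend on the order.

Finally, $w_{k+m}-w_k=-m\zeta\nabla f(w_k)+O(\zeta^2)$, a vector of norm $O(\zeta\|x_k\|+\zeta^2)$. Over these $m$ epochs, $f+\zeta\Psi$ thus changes by $-m\zeta\|\nabla f(w_k)\|^2+O(\zeta^2\|x_k\|+\zeta^3)$. This proves \eqref{eq:diff}.
\end{proof}

\subsection{Schemes for which ROP fails}

\begin{theorem}[Almost sure failure]\label{thm:fail}
Let $w^*$ be a stationary point, and suppose that one of the following holds.
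\begin{itemize}
\item[(i)] Sampling is with replacement, the values $f_i(w^*)$ are not all equal, and the gradients $\nabla f_i(w^*)$ are not all zero.
\item[(ii)] Sampling is by re-batching, the losses are $C^3$ near $w^*$, the sum $\sum_i\|\nabla f_i^\sigma(w^*)\|^2$ depends on $\sigma$, and two of the vectors $\xi_\sigma$ in \eqref{eq:Qxi} are non-aligned.
\end{itemize}
Then, for every $w_0$ and all hyper-parameters, $w^*$ is almost surely not a limit point of $\{w_k\}$.
\end{theorem}

\begin{proof}
We first find a ball $U$ around $w^*$ such that epoch $k$ is exposed whenever $w_k\in U$ and $\zeta_k$ is small.

In case (i), choose $a,b$ with $f_a(w^*)<f_b(w^*)$. Use the list $(f_a,\dots,f_a)$ once and then $(f_b,\dots,f_b)$ for $p$ epochs. The differences in \eqref{eq:expose} equal $P(f_b(w^*)-f_a(w^*))+O(\|x_k\|+\zeta_k)$, which is positive.

In case (ii), choose lists with $\Psi_\sigma(w^*)<\Psi_{\sigma'}(w^*)$. Use $\sigma$ once and then $\sigma'$ for $p$ epochs. By Lemma~\ref{lem:epoch}(c), the differences equal
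\[
\zeta_k\bigl[\Psi_{\sigma'}(w^*)-\Psi_\sigma(w^*)+O(\|x_k\|+\zeta_k)\bigr]>0 .
\]

By Lemma~\ref{lem:few}, the moves $w_{k+1}-w_k$ with $w_k\in U$ almost surely have finite total length. Suppose that $w^*$ is a limit point. After a sufficiently late and close visit, the sequence cannot leave $U$. It then converges to $w^*$, and all late epochs are exposed.

Lemma~\ref{lem:luck} shows that this event is null. In case (ii) it applies with $r=2$, by \eqref{eq:map}. In case (i) it applies with $r=1$ and the vectors $-\sum_i\nabla f_i^\sigma(w^*)$. Indeed, the gradients $\nabla f_i(w^*)$ sum to zero and are not all zero, so two of them have a negative inner product. The two corresponding constant lists give non-aligned vectors.
\end{proof}

\subsection{The exact law under random reshuffling}

We now assume fixed batches and set $\kappa=\max_\sigma Q_\sigma-\min_\sigma Q_\sigma$.

\begin{assumption}[Generic minimizer; used only where stated]\label{ass:gen}
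The $f_i$ are $C^3$ near a stationary point $w^*$, and $H=\nabla^2f(w^*)$ has smallest eigenvalue $\mu>0$. Moreover:
\begin{itemize}
\item[(i)] $\kappa>0$;
\item[(ii)] two of the vectors $\xi_\sigma$ are non-aligned;
\item[(iii)] for some unit vector $u$ with $Hu=\mu u$, the number $\ip u{\xi_\sigma}$ depends on $\sigma$.
\end{itemize}
\end{assumption}

For $n,P\ge2$, conditions (i)--(iii) hold for Lebesgue-almost all gradients and Hessians at $w^*$ that satisfy $\nabla f(w^*)=0$ and $H\succ0$. To see this, take the orders $\sigma=(1,2,3,\dots)$ and $\sigma'=(2,1,3,\dots)$, and let $z=\xi_\sigma-\xi_{\sigma'}$. It suffices that three polynomials be nonzero: $Q_\sigma-Q_{\sigma'}$, the Gram determinant of $\xi_\sigma,\xi_{\sigma'}$, and $\det[z,Hz,\dots,H^{n-1}z]$. None vanishes identically. Indeed, if the first two batches have gradients $g,-g$ and Hessians $H_1,H_2$, and the other batches vanish, then
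\[
Q_\sigma-Q_{\sigma'}=\tfrac12\ip g{(H_2-H_1)g},\qquad\xi_\sigma=H_2g,\qquad\xi_{\sigma'}=-H_1g .
\]
The conditions of Theorem~\ref{thm:fail} are generic in the same sense, with batches of at least two samples in case (ii). The example of the introduction, continued linearly outside a large interval, satisfies both Assumption~\ref{ass:gen} and the conditions of Theorem~\ref{thm:fail}(i).

\begin{theorem}[The schedule generated by ROP]\label{thm:law}
Run ROP with RR, and let $w^*$ satisfy Assumption~\ref{ass:gen}. Almost surely on the event $\{w_k\to w^*\}$, as $j\to\infty$,
\begin{gather}
\frac{\|\nabla f(w_{k_{j+1}})\|^2}{\eta_j}\to\frac\kappa p,\qquad
(k_{j+1}-k_j)\,\eta_j\to\frac{\ln(1/\theta)}{2\mu},\label{eq:law1}\\
k_j\bigl(f(w_{k_j})-f(w^*)\bigr)\to\frac{\kappa\ln(1/\theta)}{4p\mu^2(1-\theta)}.\label{eq:law2}
\end{gather}
Furthermore,
\[
\sum_{l<k}\zeta_l\sim\frac{\ln k}{2\mu},\qquad f(w_k)-f(w^*)\asymp\zeta_k\asymp\frac1k,
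\]
and $f(w_{k+1})<f(w_k)$ for all large $k$.
\end{theorem}

The proof first locates the cuts, then linearizes the dynamics, and then shows that the iterates approach $w^*$ along the slowest eigendirection. The last point uses anti-concentration, in the spirit of the trap-avoidance results \cite{pemantle,bd}. The additional difficulty here is that the future learning rates depend on the noise.

\begin{proof}
Let $c=\kappa/p$ and $b_j=\|\nabla f(w_{k_{j+1}})\|^2/\eta_j$. Fix a small ball $U$ around $w^*$ on which the local estimates above hold.

\medskip\noindent\emph{Step 1: locating the cuts.} We work on $\{w_k\to w^*\}$ and consider large $j$. By \eqref{eq:cert}, $\|x_{r_j}\|=O(\sqrt{\eta_j})$. Equations \eqref{eq:cut} and \eqref{eq:diff} with $m=p$ then give $\rho_{r_j}\le c+O(\sqrt{\eta_j})$. By \eqref{eq:contract},
\[
b_j\le c+O(\sqrt{\eta_j}).
\]

Conversely, take one order that minimizes $Q$, followed by $p$ orders that maximize it. By \eqref{eq:diff} and \eqref{eq:expose}, there is $C_1$ such that, for $w_k\in U$ and small $\zeta_k$,
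\begin{equation}\label{eq:low}
\rho_k\le c-C_1\sqrt{\zeta_k}\quad\Longrightarrow\quad\text{epoch $k$ is exposed}.
\end{equation}
Call an epoch \emph{high} if $\rho_k>c-C_1\sqrt{\zeta_k}$. By \eqref{eq:map} and Lemma~\ref{lem:luck}, there are almost surely infinitely many high epochs.

Suppose that a late stage $j$ contains a high epoch. All epochs after its last high one are exposed, so by Lemma~\ref{lem:few} there are at most $\eta_j^{-1/2}$ of them. The second inequality in \eqref{eq:contract} gives $b_j\ge c-O(\sqrt{\eta_j})$. Stage $j+1$ then starts with $\rho_{k_{j+1}}=b_j/\theta>c$, so it also contains a high epoch. By induction, every late stage does.

By the first inequality in \eqref{eq:contract}, if $\|\nabla f\|^2/\eta_j$ is at most $c/2$ at some point of a late stage, it stays so until the end of that stage. The same holds for the level $2c/\theta$. We conclude that, for all large $j$ and all epochs $k$ in stage $j$,
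\begin{equation}\label{eq:good}
w_k\in U,\qquad|b_j-c|\le C\sqrt{\eta_j},\qquad c/2\le\rho_k\le2c/\theta .
\end{equation}

Let $E_J$ be the event that \eqref{eq:good} holds for all $j\ge J$. It suffices to prove the theorem on each $E_J$. On this event $\|x_k\|^2\asymp\zeta_k$. In a late stage the gradient norm falls from about $\sqrt{c\eta_j/\theta}$ to about $\sqrt{c\eta_j}$, by $O(\eta_j^{3/2})$ per epoch. So for some $c_1>0$ the stage lasts at least $m_j=\lfloor c_1/\eta_j\rfloor$ epochs. In particular, $t_k=\sum_{l<k}\zeta_l\to\infty$.

\medskip\noindent\emph{Step 2: linearization.} Fix a large $j>J$. Write $k=k_j$, $\eta=\eta_j$, $\tau_l=t_l-t_k$ and $y(\tau)=e^{-H\tau}x_k$. On $E_J$, equation \eqref{eq:map} and $\zeta_l\asymp\|x_l\|^2$ give, for $l\ge k$,
\begin{equation}\label{eq:lin}
x_{l+1}=e^{-\zeta_lH}x_l+O(\zeta_l\|x_l\|^2).
\end{equation}
Hence $\|x_{l+1}\|\le e^{-\mu\zeta_l}(1+C\zeta_l\|x_l\|)\|x_l\|$. Since $\|x_l\|=O(\sqrt\eta)$ is small, we first get $\|x_l\|\le\|x_k\|e^{-\mu\tau_l/2}$. Then $\sum_{l\ge k}\zeta_l\|x_l\|=O(\sqrt\eta)$, and the same recursion gives
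\begin{equation}\label{eq:decay}
\|x_l\|\le C\sqrt\eta\,e^{-\mu\tau_l},\qquad\zeta_l\le C_2\,\eta\,e^{-2\mu\tau_l}.
\end{equation}
The errors in \eqref{eq:lin}, propagated to epoch $l$, total at most $C\sum_{k\le i<l}e^{-\mu(\tau_l-\tau_{i+1})}\zeta_i\eta e^{-2\mu\tau_i}$. Therefore
\begin{equation}\label{eq:shadow}
\|x_l-y(\tau)\|\le C\eta\,e^{-\mu\tau}\qquad(\tau_l\le\tau\le\tau_{l+1}).
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\ker(H-\mu I)$. By \eqref{eq:shadow}, every limit point of the bounded sequence $e^{\mu t_l}x_l$ is within $C\eta_je^{\mu t_{k_j}}$ of $e^{\mu t_{k_j}}\Pi x_{k_j}$. This distance tends to zero as $j\to\infty$, by \eqref{eq:decay} applied from a fixed stage. Thus
\[
e^{\mu t_l}x_l\to v\qquad\text{for some }v\in\ker(H-\mu I).
\]

\medskip\noindent\emph{Step 3: $v\ne0$ almost surely.} Let $N(x)=\ip u{\nabla f(w^*+x)-Hx}$. Write $\ip u{\xi_{\sigma_l}}=\bar\xi+X_l$, where the $X_l$ are independent, identically distributed, bounded and centered. Their variance is positive by Assumption~\ref{ass:gen}(iii). On $E_J$, equation \eqref{eq:map} gives
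\[
\ip u{x_{l+1}}=e^{-\mu\zeta_l}\ip u{x_l}-\zeta_lN(x_l)+\zeta_l^2(\bar\xi+X_l)+O(\zeta_l^{5/2}).
\]
Multiply by $e^{\mu\tau_{l+1}}$, sum over $l\ge k$, and use \eqref{eq:decay}. On $E_J\cap\{v=0\}$ we obtain
\begin{equation}\label{eq:balance}
\ip u{x_k}-I_1+\bar\xi I_2+W=O(\eta^{3/2}),
\end{equation}
where
\[
I_1=\sum_{l\ge k}e^{\mu\tau_{l+1}}\zeta_lN(x_l),\quad
I_2=\sum_{l\ge k}e^{\mu\tau_{l+1}}\zeta_l^2,\quad
W=\sum_{l\ge k}e^{\mu\tau_{l+1}}\zeta_l^2X_l .
\]
We claim that, on $E_J$, the point $x_k$ determines $I_1$ and $I_2$ up to $O(\eta^{3/2})$.

For $I_1$, use $|N(x)-N(x')|\le C(\|x\|+\|x'\|)\|x-x'\|$ together with \eqref{eq:decay} and \eqref{eq:shadow}. This gives
\[
I_1=\int_0^\infty e^{\mu\tau}N(y(\tau))\,d\tau+O(\eta^{3/2}).
\]

For $I_2$, let $T_i=\tau_{k_{i+1}}$ be the time at which stage $i\ge j$ ends. The learning rate at time $\tau$ equals $(1-\theta)\sum_{i\ge j}\eta_i\mathbf 1\{\tau<T_i\}$. Comparing $I_2$ with an integral,
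\[
I_2=\frac{1-\theta}\mu\sum_{i\ge j}\eta_i\bigl(e^{\mu T_i}-1\bigr)+O(\eta^2).
\]
The function $\psi(\tau)=\|Hy(\tau)\|$ satisfies $(\ln\psi)'\le-\mu$, and $\psi(0)^2$ is close to $c\eta/\theta$. So there is a unique $\hat T_i>0$ with $\psi(\hat T_i)=\sqrt{c\eta_i}$, and it is determined by $x_k$. By \eqref{eq:good}, \eqref{eq:decay} and \eqref{eq:shadow},
\[
\psi(T_i)=\sqrt{c\eta_i}+O(\eta e^{-\mu T_i}).
\]
Fix a large constant $C_3$ and distinguish two ranges of $i$.
\begin{itemize}
\item If $\sqrt{\eta_i}\ge C_3\eta$, taking logarithms gives $|T_i-\hat T_i|\le C\eta e^{-\mu T_i}/\sqrt{\eta_i}$, which is bounded. Hence $\eta_i|e^{\mu T_i}-e^{\mu\hat T_i}|\le C\eta\sqrt{\eta_i}$.
\item If $\sqrt{\eta_i}<C_3\eta$, both $\eta_ie^{\mu T_i}$ and $\eta_ie^{\mu\hat T_i}$ are at most $C\sqrt{\eta\eta_i}$. This follows from \eqref{eq:decay} and from $\psi(\tau)\le\psi(0)e^{-\mu\tau}$.
\end{itemize}
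In each range the geometric sum is $O(\eta^{3/2})$. We may thus replace $T_i$ by $\hat T_i$, which proves the claim.

Consequently there are an $\F_{k_j}$-measurable variable $Y_j$ and a constant $C_4$ such that
\begin{equation}\label{eq:small}
|Y_j+W|\le C_4\eta^{3/2}\qquad\text{on }E_J\cap\{v=0\}.
\end{equation}
On $E_J$ we have $W=W'+W''$, where the following variables are defined on the whole probability space:
\begin{align*}
W'&=\eta^2\sum_{i=0}^{m_j-1}e^{\mu(i+1)\eta}X_{k+i},\\
W''&=\sum_{l\ge k+m_j}e^{\mu\tau_{l+1}}\zeta_l^2X_l\,\mathbf 1\{\zeta_l\le C_2\eta e^{-2\mu\tau_l}\}.
\end{align*}
Since $k_j$ is a stopping time, $W'$ is independent of $\F_{k_j}$. By the Lindeberg central limit theorem, $\eta^{-3/2}W'$ converges in law to a non-degenerate centered Gaussian as $j\to\infty$. The series $W''$ is a martingale sum with predictable coefficients, so
\[
\E[(W'')^2\mid\F_{k+m_j}]\le C\eta^3 .
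\]

By Chebyshev's inequality, we can choose $R$ so that $|W''|\le R\eta^{3/2}$ with conditional probability at least $\frac12$. For large $j$, each of the events $\pm W'>(R+C_4)\eta^{3/2}$ has probability at least some fixed $q>0$. Choose the sign that agrees with that of $Y_j$. Given $\F_{k_j}$, we then have $|Y_j+W'+W''|>C_4\eta^{3/2}$ with probability at least $q/2$. In view of \eqref{eq:small},
\[
\Prob(E_J\cap\{v=0\}\mid\F_{k_j})\le1-q/2\qquad\text{for all large }j .
\]
By L\'evy's law, $E_J\cap\{v=0\}$ is null.

\medskip\noindent\emph{Step 4: the limits.} The first limit in \eqref{eq:law1} is contained in \eqref{eq:good}. Since $v\ne0$,
\[
\|\nabla f(w_k)\|^2\sim\mu^2\|v\|^2e^{-2\mu t_k},\qquad
f(w_k)-f(w^*)\sim\frac{\|\nabla f(w_k)\|^2}{2\mu}.
\]
Comparing the two ends of stage $j$ gives $e^{-2\mu(k_{j+1}-k_j)\eta_j}\to\theta$, which is the second limit in \eqref{eq:law1}. Summing the stage lengths,
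\[
k_{j+1}\eta_j\to\frac{\ln(1/\theta)}{2\mu(1-\theta)}.
\]
Together with $f(w_{k_{j+1}})-f(w^*)\sim c\eta_j/(2\mu)$, this proves \eqref{eq:law2}. It also gives $\zeta_k\asymp1/k$ and $t_k\sim\ln k/(2\mu)$. Finally, $\|\nabla f(w_k)\|^2\asymp\zeta_k$ by \eqref{eq:good}. This gives the order of the error, and Lemma~\ref{lem:epoch}(e) gives the eventual strict decrease of $f(w_k)$.
\end{proof}

Patience therefore divides the leading error constant by $p$, but it changes neither the exponent nor the asymptotic stage lengths.

The constant $\kappa$ involves the extreme orders, so the limits may be approached slowly when $P$ is large. False alarms do not require extreme orders, however. Suppose that $p\rho_k$ is below the interquartile range of $Q_\sigma$ by a fixed margin. Then \eqref{eq:diff} shows that a cut follows within $p+1$ epochs with probability at least $4^{-(p+1)}$, for $w_k\in U$ and small $\zeta_k$.

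\subsection{Worst-case complexity}

Let $h$ be the Huber function, with $h(t)=t^2/2$ for $|t|\le2$ and $h(t)=2|t|-2$ otherwise.

\begin{proposition}[The exponent $4$ is sharp]\label{prop:lower}
Fix the hyper-parameters. There are $L,G,c_2>0$ such that, for every small $\varepsilon$, some problem with $n=P=2$ and $\Delta\le6$ satisfies Assumptions~\ref{ass:G} and~\ref{ass:L} and has $\Prob(K_\varepsilon>c_2\varepsilon^{-4})\ge\frac34$ under RR.
\end{proposition}

\begin{proof}
Let $q$ be smooth and compactly supported, with $q(y)=y^2/2$ on $[-2,2]$. Choose $\lambda>0$ with $\lambda\zeta_0\le1/(6p)$ and $4A(\lambda\zeta_0)^2\le\frac18$, where $A$ is from Lemma~\ref{lem:few}. For $w=(a,y)$ set
\[
f_{1}(w)=\tfrac\varepsilon2h(a)+\lambda q(y),\qquad f_{2}(w)=\tfrac\varepsilon2h(a)-\lambda q(y),\qquad w_0=(3+1/\varepsilon,\,1).
\]
Write $\delta_k=\lambda\zeta_k$. While $a\ge2$, we have $\|\nabla f\|=2\varepsilon$, and direct computation gives
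\begin{gather*}
a_{k+1}=a_k-2\varepsilon\zeta_k,\qquad y_{k+1}=(1-\delta_k^2)y_k,\\
\tilde f_k=f(w_k)-\varepsilon^2\zeta_k+\lambda y_k^2(\delta_k\mp\delta_k^2/2),
\end{gather*}
with the minus sign for the order $(1,2)$.

Suppose that $a_k\ge3$, $y_k^2\ge\frac12$ and $2\varepsilon(p+1)\zeta_0\le1$. Use the order $(1,2)$ once and then $(2,1)$. For $1\le m\le p$,
\[
\tilde f_{k+m}-\tilde f_k\ge\lambda y_k^2\delta_k^2(1-3p\delta_k)-4p\varepsilon^2\zeta_k\ge\tfrac14\lambda^3\zeta_k^2-4p\varepsilon^2\zeta_k .
\]
So epoch $k$ is exposed unless $\zeta_k<\bar\zeta:=16p\varepsilon^2/\lambda^3$.

By Lemma~\ref{lem:few}, $\sum_k\chi_k\zeta_k\le4A\zeta_0$ with probability at least $\frac34$. Work on this event. Let $k\le c_2\varepsilon^{-4}$, and assume that $a_l\ge3$ and $y_l^2\ge\frac12$ for all $l<k$. For small $c_2$ and $\varepsilon$,
\[
\sum_{l<k}\zeta_l\le4A\zeta_0+k\bar\zeta\le\frac1{2\varepsilon^2},\qquad
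\sum_{l<k}\delta_l^2\le\frac18+k\lambda^2\bar\zeta^2\le\frac14 .
\]
Hence $a_k\ge3$ and $y_k^2\ge\frac12$. By induction, $\|\nabla f(w_k)\|=2\varepsilon$ for all $k\le c_2\varepsilon^{-4}$.
\end{proof}

\section{Implementation strategy}\label{sec:impl}

\subsection{The library scheduler}

Set $\gamma=0$ in Algorithm~\ref{alg} and do not reset $\phi$ at a cut. The result is the scheduler of \cite{pytorch} with factor $\theta$ and patience $p-1$, and with \texttt{threshold}, \texttt{cooldown}, \texttt{min\_lr} and \texttt{eps} equal to zero.

\begin{proposition}[The law holds for the library rule]\label{prop:lib}
Let $f$ be coercive, and let its only stationary point $w^*$ satisfy Assumption~\ref{ass:gen}. Run the library rule on the running loss, with RR. If $\zeta_0$ is small enough, then almost surely $w_k\to w^*$ and all conclusions of Theorem~\ref{thm:law} hold.
\end{proposition}

\begin{proof}
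First keep the reset and set $\gamma=0$. On the compact set $\{f\le f(w_0)+1\}$ we have $f-f(w^*)\asymp\|\nabla f\|^2\asymp\|w-w^*\|^2$. There Lemma~\ref{lem:epoch}(e) gives, for some $\nu>0$,
\[
f(w_{k+1})-f(w^*)\le(1-\nu\zeta_k)\bigl(f(w_k)-f(w^*)\bigr)+C\zeta_k^3 .
\]
For small $\zeta_0$ the iterates therefore stay in this set.

In an infinite stage we would eventually have $\|x_k\|=O(\zeta_k)$. All late epochs would then be exposed by \eqref{eq:low}, which has probability zero by Lemma~\ref{lem:few}. So all stages are finite, and \eqref{eq:cert} together with the recursion above gives $w_k\to w^*$. The proof of Theorem~\ref{thm:law} uses $\gamma>0$ only to ensure finite stages, so it applies.

Finally, $\|x_{r_j}\|=O(\sqrt{\eta_j})$, and Lemma~\ref{lem:epoch}(c) gives
\[
\tilde f_{k_{j+1}}-\tilde f_{r_j}=-(1-\theta)\eta_j\Psi(w^*)+O(\eta_j^{3/2}).
\]
This is negative for small $\zeta_0$, because $\kappa>0$ implies $\Psi(w^*)=\frac12\sum_i\|\nabla f_i(w^*)\|^2>0$. The first epoch of each stage thus beats the previous record, and the reset has no effect.
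\end{proof}

\subsection{Momentum and re-batching}

Data loaders usually form new batches at each epoch, which is case (ii) of Theorem~\ref{thm:fail}. Replay repairs this, by Theorem~\ref{thm:paired}. A second repair leaves the sampling unchanged and also allows momentum.

Let $\beta\in[0,1)$ and start with $v=0$. For each batch loss $f_i^\sigma$, with gradient $g$ at the current point $w$, add the number
\begin{equation}\label{eq:comp}
f_i^\sigma(w)-\frac\zeta2\|g\|^2-\frac{\beta\zeta}{1-\beta}\ip gv
\end{equation}
to an epoch total $\hat f_k$. Then update $v\leftarrow\beta v+(1-\beta)g$ and $w\leftarrow w-\zeta v$.

\begin{proposition}[Compensated running loss]\label{prop:mom}
Run ROP with this update, with $\hat f_k$ in place of $\tilde f_k$, and with arbitrary complete lists. Then $\nabla f(w_k)\to0$ and $K_\varepsilon=O(\varepsilon^{-4})$.
\end{proposition}

\begin{proof}
We use the standard auxiliary point $z=w-\frac{\beta\zeta}{1-\beta}v$ (see \cite{ghadimi}). Within a stage, each inner step is $z\leftarrow z-\zeta g$. Also $\|z-w\|=O(\zeta)$, because $\|v\|\le G/P$. Let $z_k$ be the value of $z$ at the start of epoch $k$, and let $g_1,\dots,g_P$ be the gradients computed in that epoch. Then $\sum_ig_i=\nabla f(z_k)+O(\zeta)$.

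By Taylor's formula at $w$, the $i$-th term \eqref{eq:comp} equals
\[
f_i^\sigma(w)+\ip{g_i}{z-w}-\tfrac\zeta2\|g_i\|^2
=f_i^\sigma(z_k)-\zeta\sum_{l<i}\ip{g_i}{g_l}-\tfrac\zeta2\|g_i\|^2+O(\zeta^2).
\]
Summing over $i$ gives
\[
\hat f_k=f(z_k)-\tfrac\zeta2\|\nabla f(z_k)\|^2+O(\zeta^2),
\]
whose first-order term does not depend on the list. In particular $\hat f_k$ is bounded below, so all stages are finite. Within each stage, parts (a), (b), (d) and (e) of Lemma~\ref{lem:epoch} hold for $z_k$ and $\hat f_k$, with other constants.

At the cut that ends stage $j$, the point $z$ jumps by $O(\eta_j)$. These jumps are summable, so they only add a constant to the telescoping sums in the proof of Theorem~\ref{thm:conv}. Since $\|z_k-w_k\|=O(\zeta_k)$ and $\sum_k\zeta_k^3$ is bounded, we obtain \eqref{eq:cert} and \eqref{eq:B} for $w_k$, with other constants. The rest of that proof is unchanged.
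\end{proof}

\subsection{The threshold of F-CMA}

F-CMA asks the running loss to improve by $\gamma\zeta$ per epoch. This exceeds the true progress as soon as $\|\nabla f\|^2<\gamma$, and the line-search does not compensate. The next example contradicts the global convergence proposition of \cite{fcma} as stated. It does not concern the experiments reported there. Step numbers refer to Algorithms 2 and 3 of that paper.

\begin{proposition}[F-CMA can freeze]\label{prop:fcma}
For every choice of its hyper-parameters, there is a convex problem that satisfies the assumptions of \cite{fcma} and on which F-CMA has $\inf_k\|\nabla f(w_k)\|>0$.
\end{proposition}

\begin{proof}
Choose $\lambda>0$ with $\lambda^2\le\gamma/2$, and $\ell>2+4\lambda\zeta_0/(1-\theta)$. Let
\[
f_1(w)=\lambda h(w-\ell),\qquad f_2(w)=\tfrac\lambda2h(w+\ell),\qquad w_0=0 .
\]
Both functions are convex and coercive, with bounded Lipschitz derivatives. On $|w|\le\ell-2$ their slopes are $-2\lambda$ and $\lambda$. There $f'=-\lambda$, and either order has running loss $f(w_k)+2\lambda^2\zeta_k$.

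While the run stays in this interval, $f(w_k)$ is non-increasing, so the current and all past running losses are at least $f(w_k)$. The line-search therefore returns the step $0$ at its Step 4. Each epoch either passes the test at Step 6 of F-CMA, which lowers the reference value $\phi$ by at least $\gamma\zeta_k$, or multiplies $\zeta_k$ by $\theta$. In both cases the step size taken is at most $\zeta_k$.

Let $t=\sum_{l<k}\zeta_l$. The value $\phi$ never increases and equals $f(w_0)$ or a past running loss, so $\phi\ge f(w_0)-\lambda^2t$. The epochs with a cut contribute at most $\zeta_0/(1-\theta)$ to $t$. Hence
\[
\gamma\Bigl(t-\frac{\zeta_0}{1-\theta}\Bigr)\le\lambda^2t,\qquad\text{so}\qquad t\le\frac{2\zeta_0}{1-\theta}.
\]
The inner iterates of epoch $k$ then satisfy $|w|\le\lambda t+2\lambda\zeta_0<\ell-2$. By induction the run never leaves the interval, and $|f'(w_k)|=\lambda$ for all $k$.
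\end{proof}

\section{Conclusions and future works}

The running loss is enough to control the learning rate, with fixed patience and without any evaluation of the objective. Its performance depends on the power of $\zeta$ at which the sampling perturbs the comparison of two epochs. A perturbation of order $1$ or $\zeta$ prevents convergence. A perturbation of order $\zeta^2$ gives the schedule $1/(2\mu k)$ and the error $\Theta(1/k)$. Pairing the compared epochs gives $O(1/k^2)$.

The analysis covers smooth losses and scalar learning rates. We have not optimized the dependence on $P$, and we report no experiments. Non-smooth networks, adaptive preconditioners and non-isolated minimizers require further work.

\begin{thebibliography}{99}\footnotesize
\bibitem{alexnet} A. Krizhevsky, I. Sutskever, G. Hinton, ImageNet classification with deep convolutional neural networks, NeurIPS, 2012.
\bibitem{resnet} K. He, X. Zhang, S. Ren, J. Sun, Deep residual learning for image recognition, CVPR, 2016.
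\bibitem{pytorch} PyTorch documentation, \texttt{torch.optim.lr\_scheduler.ReduceLROnPlateau}.
\bibitem{fcma} C. Coppola, L. Papa, I. Amerini, L. Palagi, Beyond adaptive gradient: Fast-Controlled Minibatch Algorithm for large-scale optimization, arXiv preprint, November 2024.
\bibitem{gop} M. G\"urb\"uzbalaban, A. Ozdaglar, P. Parrilo, Why random reshuffling beats stochastic gradient descent, Math. Program. 186 (2021).
\bibitem{mkr} K. Mishchenko, A. Khaled, P. Richt\'arik, Random reshuffling: simple analysis with vast improvements, NeurIPS, 2020.
\bibitem{nguyen} L. M. Nguyen, Q. Tran-Dinh, D. T. Phan, P. H. Nguyen, M. van Dijk, A unified convergence analysis for shuffling-type gradient methods, J. Mach. Learn. Res. 22 (2021).
\bibitem{ss} I. Safran, O. Shamir, How good is SGD with random shuffling?, COLT, 2020.
\bibitem{liu} Z. Liu, Random reshuffling dominates stochastic gradient descent, COLT, 2026; arXiv:2606.32005.
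\bibitem{survey} K. Emmanouilidis, Random reshuffling: general analysis and improved rates, arXiv:2612.42798.
\bibitem{smith} S. L. Smith, B. Dherin, D. Barrett, S. De, On the origin of implicit regularization in stochastic gradient descent, ICLR, 2021.
\bibitem{tseng} P. Tseng, An incremental gradient(-projection) method with momentum term and adaptive stepsize rule, SIAM J. Optim. 8 (1998).
\bibitem{cma} R. Seccia, C. Coppola, G. Liuzzi, L. Palagi, Convergence of ease-controlled random reshuffling gradient algorithms under Lipschitz smoothness, arXiv:2212.01848.
\bibitem{cmal} C. Coppola, G. Liuzzi, L. Palagi, CMA Light: a novel minibatch algorithm for large-scale non convex finite sum optimization, preprint, 2023.
\bibitem{pflug} G. Pflug, On the determination of the step size in stochastic quasigradient methods, IIASA report, 1983.
\bibitem{chee} J. Chee, P. Toulis, Convergence diagnostics for stochastic gradient descent with constant learning rate, AISTATS, 2018.
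\bibitem{lang} H. Lang, P. Zhang, L. Xiao, Using statistics to automate stochastic optimization, NeurIPS, 2019.
\bibitem{pesme} S. Pesme, A. Dieuleveut, N. Flammarion, On convergence-diagnostic based step sizes for stochastic gradient descent, ICML, 2020; arXiv:2007.00534.
\bibitem{durrett} R. Durrett, Probability: Theory and Examples, 5th ed., Cambridge University Press, 2019.
\bibitem{pemantle} R. Pemantle, Nonconvergence to unstable points in urn models and stochastic approximations, Ann. Probab. 18 (1990).
\bibitem{bd} O. Brandi\`ere, M. Duflo, Les algorithmes stochastiques contournent-ils les pi\`eges?, Ann. Inst. H. Poincar\'e Probab. Statist. 32 (1996).
\bibitem{ghadimi} E. Ghadimi, H. R. Feyzmahdavian, M. Johansson, Global convergence of the heavy-ball method for convex optimization, European Control Conference, 2015.
\end{thebibliography}

\end{document}
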